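\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\SWAP}{\mathsf{SWAP}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}

\title{\large\bf Locating unentanglement without purities:\\ a short proof of the hidden cut theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In the hidden cut problem, an $n$-qubit pure state factors across an unknown bipartition, and each factor is $\epsilon$-far from every state that factors further. Bouland, Giurgic\u{a}-Tiron, and Wright proved that the bipartition can be found in polynomial time from $O(n/\epsilon^2)$ copies. We give a short, self-contained proof of this theorem, using the two-copy, constant-depth algorithm of Hinsche, Eisert, and Carrasco. Earlier analyses reach the promise through reduced states, purities, and Schmidt coefficients. We use it directly: once all indices outside one factor are fixed, swapping two copies across a wrong cut turns that factor into a product vector. The rest is the Born rule and a union bound. The proof also covers any number of factors, and the same idea handles two Haar-random factors on $n/2$ qubits each.
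\end{abstract}

\section{Introduction}

A few SWAP tests reveal whether a pure state is product, or far from product, across a given bipartition of its qubits. Finding an unknown bipartition is harder, since there are exponentially many candidates. Bouland, Giurgic\u{a}-Tiron, and Wright \cite{BGW25} posed this search problem as follows. Call a pure state \emph{$\epsilon$-far from product} if it has trace distance at least $\epsilon$ from every pure state that factors across some nontrivial bipartition of its qubits.

\begin{definition}[Hidden cut problem]\label{def:cut}
The input consists of $\epsilon\in(0,1]$ and copies of an $n$-qubit state $\ket{\psi}=\ket{\phi_1}_C\otimes\ket{\phi_2}_{\overline C}$, where $|C|=n/2$ and both factors are $\epsilon$-far from product. The task is to output the unknown partition $\{C,\overline C\}$.
\end{definition}

Harrow, Lin, and Montanaro \cite{HLM17} solved the associated decision problem with $O(n/\epsilon^2)$ copies and exponential time. The main theorem of \cite{BGW25} finds the cut in polynomial time from $O(n/\epsilon^2)$ copies, with constant success probability. Its circuits have depth $O(n^2)+O(\log\epsilon^{-1})$ and act on $O(\epsilon^{-2})$ copies at once. Hinsche, Eisert, and Carrasco \cite{HEC26} later reduced these requirements to constant depth and two copies at once. Our contribution is a simpler proof of the theorem in this stronger form.

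\begin{theorem}[Hidden cut algorithm]\label{thm:main}
The hidden cut problem can be solved with probability at least $1-2^{-n}$ using $2\lceil 6n/\epsilon^2\rceil$ copies and $O(n^3/\epsilon^2)$ time. The copies are measured two at a time, by a fixed circuit of depth two with no ancillas.
\end{theorem}

The two companion results of \cite{BGW25} follow with little extra work.

\begin{corollary}[Many cuts]\label{cor:many}
Let $\ket{\psi}=\ket{\phi_1}_{C_1}\otimes\dots\otimes\ket{\phi_m}_{C_m}$ for an unknown partition of $[n]$ into any number of parts of any sizes. If every factor is $\epsilon$-far from product, then the same algorithm finds the partition, with the guarantees of Theorem~\ref{thm:main}.
\end{corollary}

\begin{theorem}[Haar-random factors]\label{thm:haar}
If the two factors are independent Haar-random states on $n/2$ qubits, then the same algorithm finds the cut from $O(n)$ copies, with probability $1-O(n2^{-n/2})$ over the factors and the measurements.
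\end{theorem}

\subsection{The route through purities}

The proof in \cite{BGW25} casts the problem as a state hidden subgroup problem over $\mathbb{Z}_2^n$ and solves it by adaptive Fourier sampling. The proof in \cite{HEC26} removes the adaptivity. It shows that the Fourier samples do not concentrate on any proper subgroup of the annihilator of the hidden subgroup, and hence soon generate that annihilator. This analysis is refined in \cite{LCEB26}. For the more general problem of cuts hidden by a Clifford circuit, Haug \cite{Hau26} assumes that every false equation is violated by a Bell sample with some minimum probability, and takes a union bound over equations.

The shortest proof of Theorem~\ref{thm:main} that we can assemble from these works applies Haug's union bound to the $2^n$ candidate cuts. What remains is to show that the SWAP test on a wrong cut $S$ rejects with probability $\Omega(\epsilon^2)$. This is the only place where the promise enters, and the established argument \cite[Section 2]{BGW25} has five steps:
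\begin{enumerate}\setlength{\itemsep}{0pt}
\item Express the rejection probability through the purity $\Tr(\psi_S^2)$ of a reduced state.
\item Factor this purity over the two sides of the true cut.
\item Take the Schmidt decomposition of a factor that $S$ cuts through.
\item Bound the resulting purity by the largest Schmidt coefficient.
\item Identify that coefficient with an overlap with a product state, and apply the promise.
\end{enumerate}

\subsection{A direct route through slices}

We replace this chain by a single inequality. To see the idea, regard a bipartite state as a matrix $\phi(a,b)$. Being $\epsilon$-far from product across this bipartition means being at Euclidean distance at least $\epsilon$ from all matrices of rank at most one. Swapping the first index between two copies moves the two-copy state by the squared distance
\begin{equation}\label{eq:idea}
\sum_{a',b'}\ \sum_{a,b}\ \bigl|\phi(a,b)\,\phi(a',b')-\phi(a,b')\,\phi(a',b)\bigr|^2 .
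\end{equation}
Fix $a'$ and $b'$. The first term is then a multiple of $\phi$, and the second is a matrix of rank at most one. So the inner sum is at least $\epsilon^2|\phi(a',b')|^2$, and the total is at least $\epsilon^2$. The swap itself supplies the product vector against which to use the promise, so no decomposition is needed to find one. Other tensor factors need no separate step either, because their indices are fixed along with $a'$ and $b'$.

The resulting proof uses no density matrices, spectral theorem, Fourier analysis, or concentration inequality. The price is a factor of two: we get rejection probability $\epsilon^2/4$, where purities give $\epsilon^2/2$.

What we contribute is this use of the promise (Fact~\ref{fact:wrong}) and its adaptation to random states (Fact~\ref{fact:haar}). The algorithm is that of \cite{HEC26}. It builds on the swap symmetries found in \cite{BGW25} and ends with the linear algebra of Simon's algorithm \cite{Sim97}. Reading SWAP tests off Bell measurements is standard \cite{GC13,HG24}, and we use the union bound as in \cite{Hau26}. The sum \eqref{eq:idea} is, up to normalization, the squared concurrence \cite{AF01}. Building a rank-one matrix from one row and one column is a classical device in matrix approximation \cite{GTZ97} and property testing \cite{DG19}.

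\subsection{Outline of the paper}

Section~\ref{sec:prelims} fixes notation, and Section~\ref{sec:alg} gives the algorithm and proves Theorem~\ref{thm:main}. Sections~\ref{sec:haar} and~\ref{sec:many} prove the companion results, which the main theorem does not need. Section~\ref{sec:discussion} lists open questions. None of our proofs relies on a cited result.

\section{Preliminaries}\label{sec:prelims}

\subsection{Product vectors and distances}

We identify a vector on a set of qubits with its amplitude function $v(x)=\langle x|v\rangle$, and write $\norm{v}$ for its Euclidean norm. States are unit vectors, and $x_S$ denotes the restriction of the string $x$ to $S$. A \emph{slice} of $v$ is the vector obtained by fixing some of the bits of $x$. A \emph{product vector} is a vector, of any norm, of the form $f(x_A)g(x_B)$, where $A$ and $B$ are nonempty and partition the qubits.

\begin{fact}[The promise in Euclidean terms]\label{fact:promise}
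A state $\phi$ is $\epsilon$-far from product if and only if $\norm{c\phi-p}\geq\epsilon|c|$ for every $c\in\CC$ and every product vector $p$.
\end{fact}
\begin{proof}
The trace distance between pure states $\phi$ and $\pi$ is $\sqrt{1-|\langle\pi|\phi\rangle|^2}$, which is the Euclidean distance from $\phi$ to the line $\CC\pi$. This gives the equivalence for $c=1$. Other nonzero values of $c$ follow by scaling, and $c=0$ is trivial.
\end{proof}

\subsection{Bell measurements}

The \emph{Bell measurement} of two qubits applies a CNOT from the first to the second, applies a Hadamard gate to the first, and reads out two bits $u,v$. It measures in the orthonormal basis
\[
\ket{\beta_{uv}}=\tfrac{1}{\sqrt2}\bigl(\ket{0,v}+(-1)^u\ket{1,1-v}\bigr).
\]
Exchanging the two qubits multiplies $\ket{\beta_{uv}}$ by $(-1)^{uv}$.

\section{A two-copy algorithm for the hidden cut problem}\label{sec:alg}

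\begin{algorithm}[Hidden cut by Bell measurements]\label{alg:main}\leavevmode
\begin{enumerate}
\item Take two copies of $\psi$. For each $i\in[n]$, Bell-measure their $i$-th qubits to get bits $u_i,v_i$. Record the \emph{sample} $\mathbf{y}=(u_1v_1,\dots,u_nv_n)$.
\item Repeat with fresh copies until there are $t=\lceil 6n/\epsilon^2\rceil$ samples.
\item Compute a basis of $K=\{\mathbf{s}\in\mathbb{F}_2^n:\mathbf{y}\cdot\mathbf{s}=0\text{ for every sample }\mathbf{y}\}$.
\item Output the partition in which $i$ and $j$ share a part exactly when $s_i=s_j$ for every basis vector~$\mathbf{s}$.
\end{enumerate}
\end{algorithm}

The $n$ Bell measurements in Step 1 run in parallel, with two layers of gates. Gaussian elimination takes $O(tn^2)$ bit operations and dominates the running time. This gives the resource bounds in Theorem~\ref{thm:main}.

\subsection{Analyzing the algorithm: proof of Theorem~\ref{thm:main}}

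Identify each set $S\subseteq[n]$ with its indicator vector. Say that a sample \emph{rejects} $S$ if $\sum_{i\in S}y_i$ is odd, so that $K$ consists of the sets that are never rejected. Say that $S$ \emph{splits} a set $P$ if $P\cap S$ and $P\setminus S$ are both nonempty.

Let $\Psi=\psi\otimes\psi$, and let $\SWAP_S$ exchange the qubits in $S$ between the two copies. In coordinates,
\begin{equation}\label{eq:swap}
\Psi(x,x')=\psi(x)\,\psi(x'),\qquad
(\SWAP_S\Psi)(x,x')=\psi(x_S,x'_{\overline S})\,\psi(x'_S,x_{\overline S}).
\end{equation}

\begin{fact}[Rejection probability]\label{fact:born}
A sample rejects $S$ with probability $\frac14\norm{\Psi-\SWAP_S\Psi}^2$.
\end{fact}
\begin{proof}
The measured basis vector $\bigotimes_i\ket{\beta_{u_iv_i}}$ is an eigenvector of $\SWAP_S$ with eigenvalue $\prod_{i\in S}(-1)^{u_iv_i}$. Hence $\frac12(I-\SWAP_S)$ projects onto the span of the outcomes that reject $S$. Apply the Born rule.
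\end{proof}

\begin{fact}[Wrong cuts move the state]\label{fact:wrong}
Let $\ket{\psi}=\ket{\phi}_P\otimes\ket{\chi}_{\overline P}$ be a product of two states, where $\phi$ is $\epsilon$-far from product. If $S$ splits $P$, then $\norm{\Psi-\SWAP_S\Psi}\geq\epsilon$.
\end{fact}
\begin{proof}
Put $a=x_{P\cap S}$ and $b=x_{P\setminus S}$, and fix all the remaining bits $z=(x_{\overline P},x')$ in \eqref{eq:swap}. The slice of $\Psi$ is $c_z\phi(a,b)$, where $c_z=\chi(x_{\overline P})\psi(x')$. In the formula for $\SWAP_S\Psi$, only the first factor involves $a$ and only the second involves $b$. Its slice is therefore a product vector $p_z$. By Fact~\ref{fact:promise},
\[
\norm{\Psi-\SWAP_S\Psi}^2=\sum_z\norm{c_z\phi-p_z}^2\geq\epsilon^2\sum_z|c_z|^2=\epsilon^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $S$ is one of $\varnothing,C,\overline C,[n]$, then $\SWAP_S$ only exchanges identical factors of $\Psi$. It fixes $\Psi$, so by Fact~\ref{fact:born} no sample rejects $S$.

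Every other set splits $C$ or $\overline C$. By Facts~\ref{fact:born} and~\ref{fact:wrong}, each of the $t$ independent samples rejects it with probability at least $\epsilon^2/4$. The probability that some such set remains in $K$ is thus at most
\begin{equation}\label{eq:union}
2^n(1-\epsilon^2/4)^t\leq 2^ne^{-3n/2}\leq 2^{-n}.
\end{equation}
Otherwise $K=\{\varnothing,C,\overline C,[n]\}$. Two coordinates agree on a basis of $K$ exactly when they agree on all of $K$, so Step 4 outputs $\{C,\overline C\}$.
\end{proof}

\section{Haar-random factors: proof of Theorem~\ref{thm:haar}}\label{sec:haar}

It suffices to show that a random state meets the promise with constant $\epsilon$. This is known, with a much smaller failure probability than we need \cite[Lemma 5]{JM24}. Slicing gives an elementary proof, because it reduces the exponentially many bipartitions to the pairs of adjacent qubits.

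\begin{fact}[Random states are far from product]\label{fact:haar}
There is an absolute constant $\epsilon_0\in(0,1]$ such that a Haar-random state on $k\geq2$ qubits is $\epsilon_0$-far from product with probability $1-O(k2^{-k})$.
\end{fact}
\begin{proof}
Write the state as $g/\norm{g}$, where the entries of $g$ are independent complex Gaussians of mean zero and variance one. For a $2\times2$ matrix $G$, let $d(G)$ be its Euclidean distance from the closed set of matrices of rank at most one. A Gaussian $G$ is almost surely invertible, and $d(G)\leq\norm{G}$. Hence $d(G)^2$ has finite variance and a mean $\mu\in(0,4]$.

For $i\in[k-1]$, fixing all bits other than $i$ and $i+1$ cuts $g$ into $N=2^{k-2}$ independent Gaussian $2\times2$ slices. Let $D_i$ be the sum of $d(G)^2$ over these slices. Then $D_i$ has mean $\mu N$ and $\norm{g}^2$ has mean $4N$, and both have variance $O(N)$. By Chebyshev's inequality and a union bound, with probability $1-O(k/N)$ we have
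\[
\norm{g}^2\leq 8N\qquad\text{and}\qquad D_i\geq\mu N/2\quad\text{for all }i\in[k-1].
\]
Assume these bounds, and let $p$ be any product vector. Its bipartition separates some adjacent pair $i,i+1$, so all its slices on that pair have rank at most one. Summing over the slices gives
\[
\norm{g-p}^2\geq D_i\geq\frac{\mu}{16}\norm{g}^2 .
\]
After rescaling, Fact~\ref{fact:promise} yields the claim with $\epsilon_0=\sqrt{\mu}/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:haar}]
By Fact~\ref{fact:haar}, both factors are $\epsilon_0$-far from product with probability $1-O(n2^{-n/2})$. (For one-qubit factors the condition is vacuous.) Apply Theorem~\ref{thm:main} with $\epsilon=\epsilon_0$.
\end{proof}

\section{The many-cut case}\label{sec:many}

Facts~\ref{fact:born} and~\ref{fact:wrong} make no assumption about the number or the sizes of the factors.

\begin{proof}[Proof of Corollary~\ref{cor:many}]
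If $S$ is a union of parts, then $\SWAP_S$ fixes $\Psi$, and $S$ is never rejected. Any other set splits some part $C_j$, and Fact~\ref{fact:wrong} applies with $P=C_j$. By \eqref{eq:union}, with probability at least $1-2^{-n}$ the space $K$ consists exactly of the unions of parts. Step 4 then outputs the partition.
\end{proof}

Suppose instead that the factors are Haar-random and each has at least $\ell$ qubits. Summing Fact~\ref{fact:haar} over the parts shows that $O(n)$ copies suffice, with failure probability $O(n2^{-\ell})$. This includes the range $\ell=\omega(\log n)$ treated in \cite{BGW25}.

\section{Discussion and open questions}\label{sec:discussion}

Our argument is specific to swaps and product states. It does not replace the general theory of the state hidden subgroup problem, which has other applications \cite{HEC26,LCEB26}.

It also gives no lower bounds. Deciding whether a cut exists requires $\Omega(n/\log n)$ copies for fixed $\epsilon\leq1/2$ \cite{JM24}, and tight bounds are known for the general Abelian state hidden subgroup problem \cite{LCEB26}. We do not know whether the joint dependence $n/\epsilon^2$ is necessary for hidden cuts.

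Finally, Gaussian elimination relies on the true cut never being rejected. A weakly entangled cut gives noisy linear equations, as observed in \cite{BGW25}, and heuristics for this case are studied in \cite{SKZ26}. Whether such cuts can be found efficiently is not settled by our proof.

\end{document}
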